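\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{Definition}{Definition}[section]
\newtheorem{Remark}{Remark}[section]
\newtheorem{Example}{Example}[section]
\newcommand{\F}{\mathbb{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\soft}{\mathsf{S}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\polylog}{polylog}

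\begin{document}
\title{Phaseless Compressed Sensing of Random Sparse Signals via $\ell_p$-Minimization and Bounded Restricted Isometries}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Compressed sensing succeeds for every matrix with the Restricted Isometry Property (RIP). For Phaseless Compressed Sensing (PCS), stable recovery from a nearly linear number of measurements has mainly been proved for independent sub-Gaussian rows or for specially designed matrices. In this paper, we derive it for random signals from the ordinary RIP and elementary conditions on the matrix, in both the real and the complex case. Let $\Phi$ be a fixed matrix with $n$ pairwise overlapping columns, bounded entries and rows of equal length, whose restricted isometry constant of order $k\polylog n$ is at most $1/\polylog n$. Let $x$ have $k\geqslant\polylog n$ nonzero entries of comparable sizes, with random positions and random signs or phases. We show that, with high probability and for all $p\in[0,1]$, every optimal solution of the phaseless $\ell_p$-minimization comes from $x$ through an approximate symmetry of $\Phi$. If, moreover, the entrywise products of different pairs of columns are separated, then the optimal solutions are exactly the unimodular multiples of $x$, and recovery is stable. This applies to subsampled random convolutions with $k\polylog n$ rows and to explicit matrices with $k^2\polylog n$ rows.
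\vspace{3mm}

\noindent{\bf Key words:} Phase retrieval, phaseless compressed sensing, restricted isometry property, $\ell_p$-minimization, structured matrices.
\end{abstract}

\section{Introduction}

Compressed Sensing (CS) recovers a $k$-sparse vector $x$ from $m\ll n$ linear measurements $\Phi x$. Much of its theory rests on one deterministic hypothesis. If $\Phi$ has the Restricted Isometry Property (RIP), then $x$ is the unique solution of the $\ell_0$-minimization, of the $\ell_1$-minimization \cite{CT}, and of the $\ell_p$-minimization for $p\in(0,1)$ \cite{FL}. The RIP holds with $m=k\polylog n$ for many structured matrices, including random rows of bounded orthogonal matrices \cite{RV} and subsampled random convolutions \cite{KMR}.

In Phaseless Compressed Sensing (PCS), only the moduli $|\Phi x|$ are observed. With $\F=\R$ or $\C$ and $\Phi\in\F^{m\times n}$, the problem and its relaxations are
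\begin{align*}
(P_0)&\qquad \min_{y\in\F^n}\|y\|_0\quad\text{s.t.}\;\;|\Phi y|=|\Phi x|,\\
(P_p)&\qquad \min_{y\in\F^n}\|y\|_p^p\quad\text{s.t.}\;\;|\Phi y|=|\Phi x|,\qquad p\in(0,1].
\end{align*}
You, Huang and Wang \cite{YHW}, following the work of Peng, Yue and Li \cite{PYL} on CS, proved for real matrices of full row rank that every solution of $(P_p)$ solves $(P_0)$ when $p$ is below a data-dependent constant $p^\ast$. They asked for a better construction of $p^\ast$. Their constant is $O(1/k)$ as soon as the nonzero entries of the solution vary by a factor of two; see Remark \ref{rem:pstar}.

Much more is known for particular matrices. Voroninski and Xu \cite{VX} proved exact recovery by $(P_1)$ in the real case under the Strong RIP, which requires a lower isometry bound on every half of the rows; see also \cite{GWX}. Gaussian matrices have this property. No matrix with entries $\pm1$ has it, since the sum or the difference of two columns vanishes on half of the rows. Complex Gaussian matrices are treated in \cite{XX}, and stability for independent sub-Gaussian rows is proved in \cite{EM,KL}. One can also compose an RIP matrix with a phase retrieval matrix \cite{IVW}, which changes the measuring device. Conditions on the lifted map $xx^*\mapsto|\Phi x|^2$ apply to general matrices \cite{OYDS}, but an isometry on matrices with $k^2$ nonzero entries needs about $k^2$ rows. For the Fourier matrix, about $k^2\log n$ random moduli are used in \cite{MRB}, and uniqueness and stability for sparse signals are studied in \cite{BE,GR,JOH,ZZ}.

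This leads to the following question: {\it when a matrix is good for CS, what can prevent $(P_p)$ from solving $(P_0)$ for a typical signal of nearly the same sparsity?} We answer it for matrices with entries bounded by $K$, rows of equal length and pairwise overlapping columns. This class contains every matrix with entries of modulus one. The signal has random positions and signs, and its nonzero moduli are within a factor $\mu$ of their root mean square. With $Q=(2K\mu\log n)^C$ and $C$ an absolute constant, we assume that $k\geqslant Q$ and that the restricted isometry constant of order $Qk$ is at most $1/Q$. Then the following statements hold with high probability, for all $p\in[0,1]$ at once.
\begin{itemize}
\item Every solution of $(P_p)$ comes from $x$ through an approximate symmetry of $\Phi$ (Theorem \ref{thm:global}). Such a symmetry is a change of the phases of the rows, possibly with conjugation, that sends most columns close to columns.
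\item If the entrywise products of different pairs of columns are separated, then the solutions of $(P_p)$ and of $(P_0)$ are exactly the unimodular multiples of $x$, and recovery is Lipschitz stable (Theorem \ref{thm:main}). Thus one may take $p^\ast=1$. For matrices of group characters, the same holds up to translation and reflection.
\end{itemize}
The matrix is deterministic, and the separation condition involves four columns at a time. Orthogonality of products was used for stable phase retrieval by Christ, Pineau and Taylor \cite{CPT}. When $m=k\polylog n$ and $k$ is large, the $k^2$ relevant products are not even linearly independent, so a different argument is needed. To our knowledge, no earlier result obtains phaseless recovery at this sampling rate from the ordinary RIP and a condition on boundedly many columns.

The main difficulty is that a competing solution $y$ depends on $x$ and has as many degrees of freedom as $x$. We replace one occurrence of $y$ in a quartic form by a very sparse random sample, using Maurey's method. Talagrand's inequality then shows that such a sample can interact with only a few entries of $x$. Two applications of this observation give the key estimate, Theorem \ref{thm:key}. We also use the chaining argument of \cite{RV}, and a splitting into structured and uncorrelated parts of the kind surveyed in \cite{Gowers}.

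Section 2 contains the definitions and the tools. In Section 3, we prove the key estimate and use it to reformulate the phaseless constraint as an approximate linear relation. Section 4 proves the equivalence of $(P_0)$ and $(P_p)$. Section 5 gives examples, and Section 6 concludes.

We use the following notation. Let $[n]=\{1,\ldots,n\}$, $m\leqslant n$ and $\T=\{\theta\in\F:|\theta|=1\}$. For $v\in\F^n$ put $\|v\|_p^p=\sum_a|v(a)|^p$ with $0^0=0$, so that $p=0$ gives the number of nonzero entries. The restriction of $v$ to a set $T$ is $v_T$, and $e_a$ is a coordinate vector. Elements of $\F^m$, including the columns $\phi_1,\ldots,\phi_n$ of $\Phi$, are treated as functions on $[m]$ and are multiplied pointwise. For them we write
\[
\int F=\frac1m\sum_{i=1}^mF(i),\qquad \ip FG=\int F\bar G,\qquad \|F\|^2=\int|F|^2 .
\]
The symbol $F^\#$ means $F$ or $\bar F$, and different factors in a product may make different choices. Finally, $\delta_s$ is the least number such that $\big|\|\Phi v\|^2-\|v\|_2^2\big|\leqslant\delta_s\|v\|_2^2$ for all $s$-sparse $v$. The letters $C,c$ denote positive absolute constants, except when $c$ is an index.

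\section{Preliminaries}

We first describe the matrices and the signals.

\begin{Definition}\label{def:matrix}
Let $K\geqslant1$.
\begin{itemize}
\item[(i)] $\Phi$ is \emph{$K$-regular} if its entries have modulus at most $K$, if $\sum_a|\phi_a(i)|^2=n$ for every $i$, and if $\|\phi_a\phi_b\|\geqslant1/K$ for all $a,b$.
\item[(ii)] $\Phi$ is \emph{$K$-separated} if $\|\phi_a\bar\phi_b-\theta\phi_c\bar\phi_d\|\geqslant1/K$ for all $\theta\in\T$, all $a\neq b$ and all $(c,d)\neq(a,b)$. When $\F=\R$, the pair $(c,d)=(b,a)$ is also excluded.
\item[(iii)] Let $\cC=\{\theta\phi_b:\theta\in\T,\ b\in[n]\}$. An \emph{$\varepsilon$-symmetry} of $\Phi$ is a map $F\mapsto DF$ or $F\mapsto D\bar F$, with $D:[m]\to\T$, that sends all but at most $\varepsilon n$ columns to within distance $\varepsilon$ of $\cC$.
\end{itemize}
\end{Definition}

\begin{Definition}\label{def:signal}
Fix $\mu\geqslant1$ and numbers $\beta_1,\ldots,\beta_k$ with $\sum_j\beta_j^2=1$ and $1/\mu\leqslant\sqrt k\,\beta_j\leqslant\mu$. The \emph{random signal} is
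\[
x=\sum_{j=1}^k\beta_j\omega_je_{t_j},
\]
where $(t_1,\ldots,t_k)$ is a uniformly random list of distinct elements of $[n]$, and the $\omega_j$ are uniform on $\T$, independent of each other and of the positions. We call $(t_j,\omega_j)$ the $j$-th \emph{spike}.
\end{Definition}

Random supports and signs are a standard model in CS; see \cite{Tropp}. We write
\[
S=\{t_1,\ldots,t_k\},\qquad Z_j=\beta_j\omega_j\phi_{t_j},\qquad X_I=\sum_{j\in I}Z_j,\qquad X=X_{[k]}=\Phi x .
\]
In Sections 2--4, $\Phi$ is $K$-regular, $n\geqslant3$, $s\leqslant n$ is a fixed positive integer, and
\begin{equation}\label{eq:param}
L=2K\mu\log n,\qquad \Delta=\max\{\delta_s,\ k/s,\ 1/k\},\qquad B=\Delta^{-1/40}.
\end{equation}
We assume throughout that $\Delta\leqslant L^{-C_0}$ for a sufficiently large absolute constant $C_0$. The notation $A\lesssim A'$ means $A\leqslant L^CA'$. An event is \emph{likely} if it fails with probability at most $C\exp(-c\log^2n)$. An intersection of $n^C$ likely events is likely.

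Let
\[
\cK=\{z\in\F^n:\|z\|_2\leqslant2,\ \|z\|_1\leqslant2\sqrt k\},\qquad \cE=\{\phi_a^\#\phi_b^\#:a,b\in[n]\},
\]
and let $\cA$ be the absolutely convex hull, over $\F$, of all products of one, two or three functions $\phi_a^\#$. We use three seminorms:
\[
N(F)=\sup_{z\in\cK}\Big|\int F(\Phi z)^\#\Big|,\qquad [F]=\max_{\psi\in\cE}\Big|\int F\psi\Big|,\qquad
\|F\|_\diamond=\max_{a,\;|T|\leqslant s}\Big(\sum_{b\in T}\Big|\int F\phi_a^\#\phi_b^\#\Big|^4\Big)^{1/4}.
\]
Each includes the maximum over the choices of $\#$, so each is invariant under conjugation.

\begin{Lemma}\label{lem:det}
\begin{itemize}
\item[(i)] For $|T|\leqslant s$, we have $\sum_{b\in T}|\int F\phi_b^\#|^2\leqslant2\|F\|^2$. The sum over all $b\in[n]$ is at most $(4n/s)\|F\|^2$. Also $\|F\|_\diamond\lesssim([F]\,\|F\|)^{1/2}\lesssim\|F\|$.
\item[(ii)] For $z\in\cK$, we have $\big|\|\Phi z\|^2-\|z\|_2^2\big|\leqslant16\Delta$. Hence $\|\Phi z\|\leqslant3$ and $N(F)\leqslant3\|F\|$.
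\item[(iii)] If $p,\zeta\in[0,1]$, $\|v\|_2\leqslant1$ and $\|v\|_p^p\leqslant\zeta k^{1-p/2}$, then $\|v\|_1\leqslant\sqrt{\zeta k}$.
\item[(iv)] If $p\in[0,1]$ and $\|y\|_p^p\leqslant\|x\|_p^p$, then $\|y\|_2\leqslant\max\{1,1.1\|\Phi y\|\}$. If also $\||\Phi y|-|X|\|\leqslant1/2$, then $y\in\cK$.
\end{itemize}
\end{Lemma}

\begin{proof}
The first claim in (i) is dual to the upper isometry bound, and the other two follow from it. For (ii), split $z$ into blocks of $k$ entries in decreasing order of modulus. The Euclidean norms of the blocks sum to at most $\|z\|_2+\|z\|_1/\sqrt k\leqslant4$. Now apply the RIP to each pair of blocks. Part (iii) follows from H\"older's inequality $\|v\|_1^{2-p}\leqslant\|v\|_p^p\|v\|_2^{2-2p}$. For (iv), note that $\|x\|_p^p\leqslant k^{1-p/2}$, and apply (iii) and (ii) to $y/\max\{1,\|y\|_2\}$.
\end{proof}

We use the inequalities of Hoeffding, Bernstein and Azuma, symmetrization, contraction, and hypercontractivity of Rademacher chaos in their usual forms \cite{FR,LT}. A \emph{Bernoulli set} contains each element of $[n]$ independently with probability $4k/n$. Suppose that a set of prescribed size at most $k$ is drawn uniformly from a fixed set of at least $n/2$ indices. By Chernoff's bound, it can be coupled with a Bernoulli set that is likely to contain it. We also need two known results.

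\begin{Proposition}\label{prop:tools}
\begin{itemize}
\item[(i)] {\rm(Maurey's lemma and Dudley's inequality; see \cite{RV} and \cite[Chapters 8 and 12]{FR})} Consider the absolutely convex hull of at most $n^C$ vectors of dimension at most $2n$, with entries $\lesssim1$. For $\zeta\in(0,1]$, it has a $\zeta$-net in the supremum norm whose cardinality has logarithm $\lesssim\zeta^{-2}$. Together with the volume bound, this makes its entropy integral $\lesssim1$. Consequently, if a process indexed by a subset of the hull vanishes at one point and has sub-Gaussian increments for the supremum distance, then its supremum has $L^q$ norm $\lesssim1$ for $q=\log^2n$.
\item[(ii)] {\rm(Talagrand \cite[Theorem 3.1.1]{Tal})} Let a Bernoulli set $T$ belong to a family $\mathcal G$ with probability at least $1/2$. Then, with probability at least $1-2^{2-r}$, we have $T\subseteq U_1\cup U_2\cup J$ for some $U_1,U_2\in\mathcal G$ and some $J$ with $|J|\leqslant r$.
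\end{itemize}
\end{Proposition}

\begin{Lemma}\label{lem:conc}
Suppose that a real function $\Psi$ of the spikes changes by at most $A\sqrt{r/k}$ whenever $r$ spikes are altered. For $H\geqslant1$, we have $|\Psi-\E\Psi|\leqslant CA(H/k)^{1/4}$ with probability at least $1-e^{-H}$.
\end{Lemma}

\begin{proof}
Reveal the spikes one at a time. The conditional laws given two values of the next spike can be coupled so that the resulting signals differ in at most two spikes. By Azuma's inequality, every function that is $1$-Lipschitz for the Hamming distance has sub-Gaussian deviations on the scale $C\sqrt k$. Apply this to the distances from the two sets on which $\Psi$ is at most, and at least, its median. With probability at least $1-e^{-H}$, both distances are at most $C\sqrt{kH}$. This proves the bound around the median. Integrating the tail replaces the median by the mean.
\end{proof}

When applying this lemma, we use that altering $r$ spikes changes both $x$ and $X$ by $\lesssim\sqrt{r/k}$ in norm.

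\begin{Lemma}\label{lem:matrix}
Let $V$ be an $n\times n$ matrix in which any $s$ entries of one row or one column have $\ell_2$ norm at most $A$ and $\ell_4$ norm at most $A'$. Let $\xi$ be $x$, or $\bar x$, or the vector with independent entries $\pm k^{-1/2}$ on a Bernoulli set and zeros elsewhere. Then
\[
\E\sup_{z\in\cK}|\ip{V\xi}{z}|\lesssim A'+\Delta^{1/4}A .
\]
\end{Lemma}

\begin{proof}
Write $V=V_1+V_2$, where $V_1$ contains the entries of modulus greater than $A/\sqrt s$. There are fewer than $s$ of them in each row and column. A given coordinate of $\xi$ is nonzero with probability at most $4k/n$, and two given coordinates are both nonzero with probability at most $(4k/n)^2$. Averaging first over the signs gives
\[
\E\|V_1\xi\|_4^4\leqslant3\sum_b\E\Big(\sum_a|(V_1)_{ba}\xi(a)|^2\Big)^2\lesssim\frac{A^4}{n}+\frac{A'^4}{k},\qquad \E\|V_2\xi\|_\infty\lesssim\frac{A}{\sqrt s}.
\]
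It remains to use $\|z\|_{4/3}\leqslant2k^{1/4}$ and $\|z\|_1\leqslant2\sqrt k$.
\end{proof}

\section{Reformulation of the Phaseless Constraint}

The aim of this section is to show that a vector $v\in\cK$ with $|\Phi v|$ close to $|X|$ depends on $x$ in an essentially linear way.

\subsection{Boundedness of the Measurements}

Put $\gamma=3$ if $\F=\R$ and $\gamma=2$ if $\F=\C$. Let $\sigma_1=\sum_j|Z_j|^2$ and $\sigma_2=\sum_jZ_j^2$.

\begin{Lemma}\label{lem:basic}
For each fixed $I\subseteq[k]$, the following statements are likely.
\begin{itemize}
\item[(i)] $\|X_I\|_\infty\lesssim1$, and $|\int X_If|\lesssim k^{-1/2}$ for every product $f$ of at most five functions $\phi_a^\#$.
\item[(ii)] $\|\sigma_1-1\|_\infty\lesssim\Delta^{1/4}$. If $\F=\C$, then also $\|\sigma_2\|_\infty\lesssim\Delta^{1/4}$.
\item[(iii)] $N\big(\psi\,(|X|^2-\gamma)X^\#\big)\lesssim\Delta^{1/8}$ for every $\psi\in\cE\cup\{1\}$.
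\end{itemize}
\end{Lemma}

\begin{proof}
Part (i) follows from Hoeffding's inequality for the signs and Lemma \ref{lem:det}(i). Part (ii) follows from Lemma \ref{lem:conc} in each row, because $\E\sigma_1=1$, and $\E\sigma_2=0$ in the complex case.

For (iii), let $\sum'$ denote a sum over distinct indices. We have
\[
|X|^2X={\sum_{j,l,h}}'Z_j\bar Z_lZ_h+2\sigma_1X+\sigma_2\bar X-2\sum_j|Z_j|^2Z_j .
\]
Thus $(|X|^2-\gamma)X$ differs from the first sum by $\lesssim\Delta^{1/4}$ in every row. Let $f$ be a product of at most three functions $\phi_a^\#$, and put
\[
\Psi=k^{-2}{\sum_{j,l,h}}'\Big|\int f\phi_{t_j}\bar\phi_{t_l}\phi_{t_h}\Big|^2 .
\]
By Lemma \ref{lem:det}(i), $\E\Psi\lesssim k/s$, and the terms that involve a given spike contribute $\lesssim1/k$. By Lemma \ref{lem:conc}, it is likely that $\Psi\lesssim\Delta^{1/4}$. Multiplying the $\omega_j$ by independent Rademacher signs does not change their law. Hypercontractivity therefore shows that it is likely that
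\[
\Big|\int f\,{\sum_{j,l,h}}'Z_j\bar Z_lZ_h\Big|\lesssim(\Psi/k)^{1/2}\lesssim\Delta^{1/8}k^{-1/2}.
\]
Take a union bound over $f$, and use $\|z\|_1\leqslant2\sqrt k$ in the definition of $N$.
\end{proof}

\begin{Lemma}\label{lem:uncertainty}
It is likely that, for all $\Omega\subseteq[m]$ and all $f\in\F^n$ supported on $S$,
\begin{equation}\label{eq:unc}
\|1_\Omega\Phi f\|^2\lesssim(\Delta+|\Omega|/m)\|f\|_2^2 .
\end{equation}
There is a deterministic $\Lambda\lesssim1$ such that, on this event, the part of $\Phi f$ on $\{|\Phi f|>\Lambda\|f\|_2\}$ has norm $\lesssim\Delta^{1/2}\|f\|_2$.
\end{Lemma}

\begin{proof}
We follow \cite{RV}. We may enlarge $S$ to a Bernoulli set. Fix $r\in[m]$, and let
\[
Y=\sup_g\sum_{a\in S}|(\Phi^\top g)(a)|^2,
\]
where $g\in\F^m$ ranges over the $r$-sparse vectors with $\sum_i|g(i)|^2\leqslant1$. For each $g$, the expectation of the sum is at most $16km/s$, by Lemma \ref{lem:det}(i). After symmetrization, and conditionally on $S$, the process has sub-Gaussian increments for the distance $2\sqrt Y\|\Phi^\top(g-g')\|_\infty$. The vectors $\Phi^\top g$ lie in $\sqrt r$ times the absolutely convex hull of the rows. For $q=\log^2n$, Proposition \ref{prop:tools}(i) gives
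\[
\|Y\|_{L^q}\lesssim km/s+\sqrt r\,\|Y\|_{L^q}^{1/2}.
\]
Hence it is likely that $Y\lesssim km/s+r$. Duality and a union bound over $r$ give \eqref{eq:unc}.

Let $\Lambda^2/2$ be the constant implied in \eqref{eq:unc}. For $\Omega=\{|\Phi f|>\Lambda\|f\|_2\}$, we have $(|\Omega|/m)\|f\|_2^2\leqslant\Lambda^{-2}\|1_\Omega\Phi f\|^2$. This term can be absorbed into the left side of \eqref{eq:unc}.
\end{proof}

Let $\soft_\lambda(F)=(1-\lambda/|F|)_+F$ denote soft thresholding. It is $1$-Lipschitz in each value of $F$, and $|F-\soft_\lambda(F)|\leqslant\lambda$.

\begin{Lemma}\label{lem:large}
For each fixed $I\subseteq[k]$ and $\lambda\geqslant1$, the following statements are likely.
\begin{itemize}
\item[(i)] $N\big(X_I^\#X_{I^c}^\#\soft_\lambda(u)\big)\lesssim B(\Delta^{1/2}+1/\lambda)$ for all $u\in6B\sqrt k\,\cA$ with $\|\soft_{\lambda/2}(u)\|\leqslant3$.
\item[(ii)] $|\int\bar X\soft_\lambda(\Phi v)|\lesssim(\Delta^{1/2}+1/\lambda)/\lambda$ for all $v\in\cK$.
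\end{itemize}
\end{Lemma}

\begin{proof}
For (i), condition on the positions and on the signs outside $I$. We may assume \eqref{eq:unc} and $\|X_{I^c}\|_\infty\lesssim1$. The function $F_{u,z}=X_{I^c}^\#\soft_\lambda(u)(\Phi z)^\#$ is supported on at most $36m/\lambda^2$ rows, and
\[
\|F_{u,z}-F_{u',z'}\|\lesssim\|u-u'\|_\infty+\|\Phi z-\Phi z'\|_\infty .
\]
By the dual form of \eqref{eq:unc}, the process $\int X_I^\#F_{u,z}$ has sub-Gaussian increments on a scale
\[
\lesssim k^{-1/2}(\Delta^{1/2}+1/\lambda)\,\|F_{u,z}-F_{u',z'}\|.
\]
The pairs $(u,\Phi z)$ lie in $6B\sqrt k(\cA\times\cA)$, so Proposition \ref{prop:tools}(i) proves (i).

For (ii), use $F_v=\lambda\soft_\lambda(\Phi v)$. It is supported on at most $9m/\lambda^2$ rows, and hence $\|F_v-F_{v'}\|\leqslant5\|\Phi v-\Phi v'\|_\infty$. The same argument applies, now with $\Phi v\in2\sqrt k\,\cA$.
\end{proof}

\subsection{A Uniform Bound for the Quadratic Terms}

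The next lemma says that a function from a moderately large family can interact with only a few random positions.

\begin{Lemma}\label{lem:remove}
Let $T$ be a uniformly random set of prescribed size at most $k$, drawn from a fixed set of at least $n/2$ indices. Let $\cW$ be a fixed finite family of functions. It is likely that for every $w\in\cW$ there is $J\subseteq T$, with $|J|\lesssim1+\log|\cW|$, such that
\[
N\big(w(\Phi f)^\#\big)\lesssim\|w\|_\diamond+\Delta^{1/4}\|w\|_\infty,\qquad
\big[w(\Phi f)^\#\big]\lesssim\Delta^{1/2}\|w\|_\infty
\]
for all $f$ supported on $T\setminus J$ with $\|f\|_\infty\leqslant\mu/\sqrt k$.
\end{Lemma}

\begin{proof}
We may take $T$ to be a Bernoulli set. After adding conjugates to $\cW$, it suffices to treat $w\Phi f$. For either choice of $\#$, put $W_{ab}=\int w\phi_a\phi_b^\#$, and define
\[
P(U)=k^{-1/2}\sup_{z\in\cK}\sum_{a\in U}|\re(Wz)(a)|,\qquad
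P'(U)=k^{-1/2}\max_{\psi\in\cE}\sum_{a\in U}\Big|\int w\psi\phi_a\Big| .
\]
These set functions are monotone and subadditive. Since $\cK$ is invariant under conjugation and under $\T$, their values at $T\setminus J$ control the two quantities in the statement, up to a factor $2\mu$.

By Lemma \ref{lem:det}, $\|Wz\|_1\leqslant\sqrt n\|Wz\|_2\lesssim ns^{-1/2}\|w\|_\infty$ on $\cK$. Symmetrization, contraction and Lemma \ref{lem:matrix} give
\[
\E P(T)\leqslant\frac{4\sqrt k}{n}\sup_{z\in\cK}\|Wz\|_1+2\,\E\sup_{z\in\cK}|\xi^\top Wz|\lesssim\|w\|_\diamond+\Delta^{1/4}\|w\|_\infty,
\]
where $\xi$ has independent entries $\pm k^{-1/2}$ on $T$. Each sum in $P'(T)$ has terms $\lesssim\|w\|_\infty$ and expectation $\lesssim ks^{-1/2}\|w\|_\infty$. Bernstein's inequality and a union bound give $\E P'(T)\lesssim\Delta^{1/2}\|w\|_\infty$.

Apply Proposition \ref{prop:tools}(ii) to $\mathcal G=\{U:P(U)\leqslant2\E P(T)\}$, with $r=\lceil\log_2|\cW|+\log^2n\rceil$. Except with probability $2^{2-r}$, we obtain $P(T\setminus J)\leqslant4\E P(T)$ for some $J$ with $|J|\leqslant r$. Do the same for $P'$, unite the exceptional sets for the different choices, and take a union bound over $w$.
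\end{proof}

Define $\kappa(u)=\max\{[Xu],[\bar Xu]\}$. This is the largest correlation of $u$ with a function $\psi X^\#$, where $\psi\in\cE$.

\begin{Theorem}\label{thm:key}
It is likely that, for every $u\in3B\sqrt k\,\cA$ with $\|u\|\leqslant3$,
\[
N\big((|X|^2-1)u\big)\lesssim\kappa(u)^{1/2}+B\Delta^{1/12}.
\]
If $\F=\C$, the same bound holds for $N(\bar X^2u)$.
\end{Theorem}

\begin{proof}
Fix $I\subseteq[k]$, and put $Y_1=X_I^\#$ and $Y_2=X_{I^c}^\#$. We first show that it is likely that, for all $u$ as above,
\begin{equation}\label{eq:decoupled}
N(Y_1Y_2u)\lesssim[Y_1u]^{1/2}+[Y_2u]^{1/2}+B\Delta^{1/12}.
\end{equation}
Set $\rho=\Delta^{1/3}$, $r=\lceil\rho k\rceil$ and $\lambda=BK^3\rho^{-1/2}\log n$. We use the likely events of Lemmas \ref{lem:basic}--\ref{lem:large} for $I$ and $I^c$.

\emph{Step 1: sampling.} The function $u$ is the expectation of a random function that is either zero or $6B\sqrt k\,\theta f$. Here $\theta\in\{\pm1,\pm\mathrm i\}\cap\F$, and $f$ is one of the products that define $\cA$. Let $u'$ be the average of $r$ independent copies. It belongs to a family $\mathcal U$ of at most $n^{Cr}$ functions, which depends on neither $u$ nor $x$. Hoeffding's inequality and Lemma \ref{lem:basic}(i) show that, for this auxiliary sampling, it is likely that
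\begin{equation}\label{eq:sample}
\|u'-u\|_\infty\leqslant\lambda/2,\qquad [Y_l(u'-u)]\lesssim B/\sqrt r\quad(l=1,2).
\end{equation}
By convexity, $N(Y_1Y_2u)$ is at most the average of $N(Y_1Y_2u')$ over the sampling. The latter quantity is always at most $n^C$. It therefore suffices to bound it under \eqref{eq:sample}.

Write $u'=u^\flat+\soft_\lambda(u')$, so that $|u^\flat|\leqslant\lambda$. Since $|\soft_{\lambda/2}(u')|\leqslant|u|$, Lemma \ref{lem:large}(i) gives
\begin{equation}\label{eq:s1}
N\big(Y_1Y_2\soft_\lambda(u')\big)\lesssim B\Delta^{1/2}+\rho^{1/2}.
\end{equation}
Also $\|\soft_\lambda(u')\|\leqslant3$ and $\int|\soft_\lambda(u')|\leqslant18/\lambda$. Apply the last claim of Lemma \ref{lem:det}(i) to each term of $u^\flat=u+(u'-u)-\soft_\lambda(u')$, multiplied by $Y_l$. This yields
\begin{equation}\label{eq:s2}
\|Y_lu^\flat\|_\diamond\lesssim[Y_lu]^{1/2}+(\lambda B/\sqrt r)^{1/2}+\lambda^{-1/2}\lesssim[Y_lu]^{1/2}+B\Delta^{1/12}.
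\end{equation}

\emph{Step 2: removing spikes from $I$.} Condition on the spikes outside $I$. Apply Lemma \ref{lem:remove} to the positions in $I$, with the family of all $u^\flat$ and $Y_2u^\flat$ for $u'\in\mathcal U$. We obtain $J_1\subseteq I$ with $|J_1|\leqslant r_1$, where $r_1\lesssim\rho k$ is deterministic. Let $F_1$ be the part of $Y_1$ contributed by $J_1$. The two bounds of the lemma, together with Lemma \ref{lem:det}(i), give
\begin{equation}\label{eq:s3}
N\big((Y_1-F_1)Y_2u^\flat\big)\lesssim\|Y_2u^\flat\|_\diamond+\lambda\Delta^{1/4},\qquad
\|(Y_1-F_1)u^\flat\|_\diamond\lesssim\lambda\Delta^{1/4}.
\end{equation}
Let $\widetilde F_1$ be obtained from $F_1$ by deleting the large values described in Lemma \ref{lem:uncertainty}, and put $w=\widetilde F_1u^\flat$. Since $\sum_{j\in J_1}\beta_j^2\lesssim\rho$, we have
\begin{equation}\label{eq:s4}
\|w\|_\infty\lesssim\rho^{1/2}\lambda\lesssim B,\qquad
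\|w-F_1u^\flat\|\lesssim\lambda\Delta^{1/2},\qquad
\|w\|_\diamond\lesssim\|Y_1u^\flat\|_\diamond+\lambda\Delta^{1/4}.
\end{equation}

\emph{Step 3: removing spikes from $I^c$.} Form $w$ in this way for every $u'\in\mathcal U$ and every $J_1\subseteq I$ with $|J_1|\leqslant r_1$. The resulting family depends only on the spikes in $I$, and its cardinality has logarithm $\lesssim\rho k$. We can therefore make a second application of Lemma \ref{lem:remove}, conditioning only on those spikes, and intersect the two likely events. We obtain a part $F_2$ of $Y_2$, made of $\lesssim\rho k$ spikes, such that
\begin{equation}\label{eq:s5}
N(Y_2w)\leqslant N\big((Y_2-F_2)w\big)+3\|w\|_\infty\|F_2\|\lesssim\|w\|_\diamond+B\Delta^{1/4}+B\rho^{1/2}.
\end{equation}
Now
\[
Y_1Y_2u'=Y_1Y_2\soft_\lambda(u')+(Y_1-F_1)Y_2u^\flat+Y_2(F_1u^\flat-w)+Y_2w .
\]
Since $\lambda\Delta^{1/4}\lesssim B\Delta^{1/12}$, the bounds \eqref{eq:s1}--\eqref{eq:s5} prove \eqref{eq:decoupled}.

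\emph{Step 4: averaging over $I$.} By Markov's inequality, it is likely that \eqref{eq:decoupled} holds for all but a fraction $C\exp(-c\log^2n)$ of the sets $I$. The remaining sets contribute negligibly to an average, since its left side is always at most $n^C$. For a uniformly random $I$,
\[
4\,\E_IX_I\bar X_{I^c}=|X|^2-\sigma_1,\qquad 4\,\E_I\bar X_I\bar X_{I^c}=\bar X^2-\bar\sigma_2 .
\]
Moreover, $X_I-X/2=\frac12\sum_j\pm Z_j$ with independent signs. Hoeffding's inequality and Lemma \ref{lem:det}(i) give $\E_I[X_I^\#u]\lesssim\kappa(u)+k^{-1/2}$ for every $u$ with $\|u\|\leqslant3$. Average \eqref{eq:decoupled} over $I$, and apply Lemma \ref{lem:basic}(ii).
\end{proof}

\subsection{Reformulation by Multipliers}

Let $0\leqslant\eta\leqslant L^{-C_0}$ be an error level. From now on, a quantity is \emph{small} if it is $\lesssim(\Delta+\eta)^c$. We write $A\approx A'$ if the modulus or the norm of $A-A'$ is small, using $\|\cdot\|$ for functions and $\|\cdot\|_2$ for vectors. \emph{Most} means all but a small fraction. A nonnegative quantity with small average is small for most indices, by Markov's inequality. Smallness is preserved by factors $\lesssim1$. It is not preserved by factors of $B$, so these will be displayed.

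We treat the phaseless constraint and its linearization together.

\begin{Theorem}\label{thm:mult}
It is likely that the following holds for every $\eta$ and every $v\in\cK$ that satisfies
\[
\text{\rm(C1)}\quad\big\||\Phi v|-|X|\big\|\leqslant\eta\qquad\text{or}\qquad\text{\rm(C2)}\quad\|\re(\bar X\Phi v)\|\leqslant\eta .
\]
There are functions $M,M'$, with $M'=0$ if $\F=\R$, having the properties below, where
\[
G(a,\omega)=\omega M\phi_a+\bar\omega M'\bar\phi_a,\qquad G_j=G(t_j,\omega_j).
\]
\begin{itemize}
\item[(i)] $\Phi v\approx MX+M'\bar X$ and $\|M\|^2+\|M'\|^2\approx\|v\|_2^2$.
\item[(ii)] Under {\rm(C1)}, $\int\big||M|^2+|M'|^2-1\big|$ and $\int|MM'|$ are small. Under {\rm(C2)}, $\re M\approx0$ and $M'\approx0$.
\item[(iii)] There are a set $J$ containing most $j\in[k]$, and disjoint sets $T_j$ for $j\in J$, with $|T_j|\leqslant s$ and $T_j\cap S=\{t_j\}$, such that the vectors $v_j=\sum_{b\in T_j}\ip{G_j}{\phi_b}e_b$ satisfy
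\[
v\approx\sum_{j\in J}\beta_jv_j,\qquad\text{and}\qquad v_{T_j}/\beta_j\approx v_j,\quad\Phi v_j\approx G_j\quad\text{for all }j\in J.
\]
\item[(iv)] The average of $\dist(G(a,\omega),\cC)$ over $[n]\times\T$ is $\approx k^{-1}\sum_j\dist(G_j,\cC)$.
\end{itemize}
\end{Theorem}

\begin{proof}
\emph{(i)} Put $F=\Phi v$. Let $g$ be the point nearest to $F$ in $B$ times the absolutely convex hull of $\{\psi X^\#:\psi\in\cE\}$, and put $u=F-g$. The optimality condition for this projection gives $\re\ip ug\geqslant B\kappa(u)$. Since $\|F\|^2=\|u\|^2+\|g\|^2+2\re\ip ug\leqslant9$, we get
\[
\|u\|\leqslant3,\qquad\kappa(u)\leqslant5/B,\qquad\|u\|^2\leqslant\re\ip uF .
\]
Also $u\in3B\sqrt k\,\cA$. Put $R=|X|^2-1$. Theorem \ref{thm:key} shows that $N(Ru)$ is small, and so is $N(\bar X^2u)$ in the complex case.

Assume (C1). Lemma \ref{lem:basic}(iii), whose error here is $\lesssim B\Delta^{1/8}$, gives
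\[
(\gamma-1)\ip gF\approx\ip{Rg}F\approx\ip{RF}F\approx\ip{RX}X\approx(\gamma-1)\|X\|^2\approx(\gamma-1)\|F\|^2 .
\]
Hence $\ip uF\approx0$. Assume instead (C2). Then $\int\re(\bar XF)\bar Xu$ is small. It equals $\ip{X^2u}F$ in the real case, and $\frac12\ip{|X|^2u}F+\frac12\int\bar X^2uF$ in the complex case. Again $\ip uF\approx0$. In both cases, $u\approx0$.

We have $g=MX+M'\bar X$, where $M$ and $M'$ lie in $B$ times the absolutely convex hull of $\cE$. By Proposition \ref{prop:tools}(i), this set has a $(1/B)$-net in the supremum norm whose cardinality has logarithm $\lesssim B^4$. Replace $M,M'$ by points of this deterministic net, keeping $M'=0$ in the real case, and redefine $g$ accordingly. We still have $F\approx g$.

Below we apply Lemma \ref{lem:conc} to a fixed number of functions of the spikes, for all pairs in the net at once. With $H\lesssim B^4$, it is likely that
\begin{equation}\label{eq:net}
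|\Psi-\E\Psi|\lesssim AB\Delta^{1/4}
\end{equation}
for all of them, where the expectation is taken with the pair $(M,M')$ fixed. This error is small whenever $A\lesssim B^4$.

Put $\nu^2=\|M\|^2+\|M'\|^2$. Since the rows of $\Phi$ have equal length, both $\|g\|^2$ and $\sum_j\beta_j^2\|G_j\|^2$ have expectation $\nu^2$. For both, $A\lesssim B^2$. Hence
\begin{equation}\label{eq:energy}
\sum_j\beta_j^2\|G_j\|^2\approx\nu^2\approx\|g\|^2\approx\|v\|_2^2 .
\end{equation}
This proves (i). From now on, only pairs with $\nu\leqslant4$ need be considered. For them, $\|G(a,\omega)\|\lesssim1$.

\emph{(ii)} We have
\[
|g|^2-|X|^2=(|M|^2+|M'|^2-1)|X|^2+2\re(M\overline{M'}X^2).
\]
In each row, $\E|X|^2=1$, and the law of $X$ is invariant under $\T$. Averaging over a common phase shows that
\[
\E\big||g|^2-|X|^2\big|\geqslant\max\big\{\big||M|^2+|M'|^2-1\big|,\ |MM'|\big\}.
\]
Under (C1), $\Psi=\int\big||g|^2-|X|^2\big|$ is small. By \eqref{eq:net} with $A\lesssim B^2$, so is its expectation.

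Under (C2), put $U=\re(\bar Xg)/|X|$, with $U=0$ where $X=0$. Since $U^2\leqslant|\re(\bar Xg)|(|M|+|M'|)$, the quantity $\Psi=\|U\|^2$ is small. In each row, $U$ is a Lipschitz function of $X$ with constant $\lesssim B$, so again $A\lesssim B^2$. Finally, $\E\Psi=\|\re M\|^2+\frac12\|M'\|^2$.

\emph{(iii)} Put $W_{ba}=\ip{M\phi_a}{\phi_b}$, $W'_{ba}=\ip{M'\bar\phi_a}{\phi_b}$ and
\[
T(a)=\{a\}\cup\{b:|W_{ba}|+|W'_{ba}|>1/B\}.
\]
Any $s$ entries of a row or column of $W$ or $W'$ have $\ell_2$ norm $\lesssim1$, by Lemma \ref{lem:det}(i). Since $s\geqslant B^{40}$, it follows that $|T(a)|\lesssim B^2$, and that each index belongs to $\lesssim B^2$ of the sets $T(a)$. Define $T_j=T(t_j)$ and $v_j$ for all $j\in[k]$. Let $J$ consist of those $j$ for which $T_j$ meets no other $T_l$.

Each $T(a)$ meets $\lesssim B^4$ other such sets. Thus the fraction of indices outside $J$ has expectation $\lesssim B^4k/n$, and it satisfies \eqref{eq:net} with $A\lesssim B^4$. This fraction is therefore $\lesssim B^5\Delta^{1/4}$, and
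\begin{equation}\label{eq:exception}
\Big\|\sum_{j\notin J}\beta_jv_j\Big\|_2^2\lesssim B^7\Delta^{1/4}=\Delta^{3/40}.
\end{equation}

Let $V,V'$ be obtained from $W,W'$ by deleting the entries $(b,a)$ with $b\in T(a)$. Then
\[
\ip g{\Phi z}=\Big\langle\sum_{j=1}^k\beta_jv_j,\ z\Big\rangle+\ip{Vx+V'\bar x}{z}.
\]
Let $\Psi$ be the supremum over $z\in\cK$ of the modulus of the last term. The entries of $V,V'$ are at most $1/B$ in modulus, so Lemma \ref{lem:matrix} gives $\E\Psi\lesssim B^{-1/2}+\Delta^{1/4}$. For a $2k$-sparse $h$, we have $|\ip{Wh}z|=|\ip{M\Phi h}{\Phi z}|\lesssim B\|h\|_2$. The rows and columns of $W-V$ have $\ell_1$ norm $\lesssim B$, so its operator norm is $\lesssim B$. The same holds for $W'$ and $V'$. Thus \eqref{eq:net} applies with $A\lesssim B$, and $\Psi$ is small.

Put $v^0=\sum_{j\in J}\beta_jv_j$. Taking $z=v$ and using \eqref{eq:exception}, we get $\ip{v^0}v\approx\ip g{\Phi v}\approx\|v\|_2^2$. Also $\ip{G_j}{\Phi v_j}=\|v_j\|_2^2$, so the RIP gives $\|G_j-\Phi v_j\|^2\approx\|G_j\|^2-\|v_j\|_2^2$. Since the sets $T_j$, $j\in J$, are disjoint, \eqref{eq:energy} yields
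\[
\|v-v^0\|_2^2+\sum_{j\in J}\beta_j^2\|G_j-\Phi v_j\|^2\approx\sum_{j\in J}\beta_j^2\|G_j\|^2-\|v\|_2^2\approx0 .
\]
Removing a further small fraction of the indices from $J$ proves (iii).

\emph{(iv)} This is \eqref{eq:net} with $A\lesssim1$.
\end{proof}

\section{Equivalence of Problems $(P_0)$ and $(P_p)$}

We now use the objective function. The first result needs no separation condition.

\begin{Theorem}\label{thm:global}
There is an absolute constant $C$ with the following property. Let $\Phi$ be $K$-regular, let $x$ be the random signal, let $\varepsilon\in(0,1)$, and suppose that $\Delta\leqslant(\varepsilon/L)^C$. It is likely that, for every $p\in[0,1]$ and every $y\in\F^n$ with
\[
\|y\|_p^p\leqslant\|x\|_p^p,\qquad\big\||\Phi y|-|\Phi x|\big\|\leqslant(\varepsilon/L)^C,
\]
some $\varepsilon$-symmetry of $\Phi$ sends $\Phi x$ to within distance $\varepsilon$ of $\Phi y$.
\end{Theorem}

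\begin{proof}
Put $\eta=(\varepsilon/L)^C$. By Lemma \ref{lem:det}(iv), $y\in\cK$, so Theorem \ref{thm:mult} applies to $v=y$ under (C1). By its part (ii), $\|G(a,\omega)\|\approx1$ for all $a$ and $\omega$. By part (iii), $\|y_{T_j}\|_2/\beta_j\approx1$ for $j\in J$.

Let $r_j=\|y_{T_j}\|_2/\|y_{T_j}\|_\infty\geqslant1$. For some small $\zeta$, independent of $p$ and $j$,
\[
\|y_{T_j}\|_p^p\geqslant\|y_{T_j}\|_2^p\,r_j^{2-p}\geqslant(1-\zeta)\beta_j^pr_j .
\]
The sets $T_j$ are disjoint, so $(1-\zeta)\sum_{j\in J}\beta_j^pr_j\leqslant\sum_{j=1}^k\beta_j^p$. The weights $\beta_j^p$ are within a factor $\mu^2$ of each other. Hence $r_j\approx1$ for most $j$. For these $j$, the vector $v_j$ is within a small distance of some $\theta e_b$, and so $\dist(G_j,\cC)$ is small. By part (iv),
\begin{equation}\label{eq:avg}
\text{the average of }\dist(G(a,\omega),\cC)\text{ over }[n]\times\T\text{ is small.}
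\end{equation}

We claim that $M\approx0$ or $M'\approx0$. Only the complex case needs proof. By \eqref{eq:avg}, for most $a$ there is $\omega$ such that both $G(a,\omega)$ and $G(a,e^{\mathrm i\pi/4}\omega)$ are within a small distance of $\cC$. Put $\alpha=\|M\phi_a\|^2$ and $\alpha'=\|M'\phi_a\|^2$. By Theorem \ref{thm:mult}(ii),
\[
\alpha+\alpha'\approx1,\qquad\big|\ip{G(a,e^{\mathrm i\pi/4}\omega)}{G(a,\omega)}\big|^2\approx\big|e^{\mathrm i\pi/4}\alpha+e^{-\mathrm i\pi/4}\alpha'\big|^2=\alpha^2+\alpha'^2 .
\]
The inner product of two elements of $\cC$ has modulus within $\Delta$ of $0$ or of $1$. The first possibility is excluded by $\alpha^2+\alpha'^2\geqslant(\alpha+\alpha')^2/2$. Hence $\alpha\alpha'\approx0$. So, for most $a$, either $M\phi_a\approx0$ or $M'\phi_a\approx0$. If $M\phi_a\approx0$ and $M'\phi_b\approx0$, then
\[
\|\phi_a\phi_b\|^2\approx\int(|M|^2+|M'|^2)|\phi_a\phi_b|^2\approx0,
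\]
which contradicts regularity. Thus the same alternative holds for most $a$. The claim follows from the identity
\begin{equation}\label{eq:rows}
\|F\|^2=\frac1n\sum_a\|F\phi_a\|^2,
\end{equation}
which expresses that the rows have squared length $n$.

Suppose that $M'\approx0$. Put $D=M/|M|$, with $D=1$ where $M=0$. Then $\|M-D\|^2\leqslant\int\big||M|^2-1\big|$ is small. Hence $\Phi y\approx DX$, and by \eqref{eq:avg}, $\dist(D\phi_a,\cC)$ is small for most $a$. If $M\approx0$, the same argument gives the map $F\mapsto D\bar F$ with $D=M'/|M'|$. When $C$ is large enough, all the small quantities in these conclusions are at most $\varepsilon$.
\end{proof}

\begin{Remark}\label{rem:list}
If all entries of $\Phi$ have modulus one, a single relation $\|D\phi_a^\#-\theta\phi_b\|\leqslant\varepsilon$ determines $D$ up to an error $\varepsilon$. Thus, up to a global phase and an error $\lesssim\varepsilon$, the function $\Phi y$ in Theorem \ref{thm:global} is one of the $2n^2$ functions $\phi_b\bar\phi_aX$ and $\phi_b\phi_a\bar X$.
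\end{Remark}

The next result turns approximate recovery into exact recovery.

\begin{Theorem}\label{thm:local}
There is an absolute constant $C_1$ with the following property. Let $\Phi$ be $K$-regular, let $x$ be the random signal, and suppose that $\Delta\leqslant L^{-C_1}$. It is likely that, for every $p\in[0,1]$ and every $y\in\F^n$ with $\|y\|_p^p\leqslant\|x\|_p^p$ and $\tau:=\min_{\theta\in\T}\|y-\theta x\|_2\leqslant L^{-C_1}$,
\[
\big\||\Phi y|-|\Phi x|\big\|\geqslant L^{-C_1}\tau .
\]
\end{Theorem}

\begin{proof}
We use the likely events of Lemma \ref{lem:basic}, of Theorem \ref{thm:mult}, and of Lemma \ref{lem:large}(ii) for all $\lambda=1,2,4,\ldots$. The last statement is trivial for $\lambda>2K\sqrt k$.

Put $\eta=L^{-C_1}$, and suppose that the conclusion fails. After multiplying $y$ by a phase, write $y=x+\tau v$, where $\tau>0$, $\|v\|_2=1$ and $\ip vx$ is real. Subadditivity of $|\cdot|^p$ gives $\|v_{S^c}\|_p^p\leqslant\|v_S\|_p^p\leqslant k^{1-p/2}$. So $v\in\cK$, by Lemma \ref{lem:det}(iii).

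\emph{Step 1: linearization.} Put $F=\Phi v$ and $Y=(|X+\tau F|-|X|)/\tau$. Then $\|Y\|\leqslant\eta$, and
\begin{equation}\label{eq:lin}
\big|2\re(\bar XF)+\tau|F|^2\big|\leqslant|Y|(2|X|+\tau|F|).
\end{equation}
Let $\zeta=\Delta+\eta$. Choose a power of two $\lambda$ with $\zeta^{1/4}\leqslant\lambda\tau<2\zeta^{1/4}$. Since $\tau\leqslant\zeta$, we have $\lambda\geqslant\zeta^{-3/4}$. Multiply \eqref{eq:lin} by $\chi=(1-\lambda/|F|)_+$ and integrate. As $\|\chi\|\leqslant3/\lambda$, Lemma \ref{lem:large}(ii) gives
\[
\tau\int\chi|F|^2\lesssim\frac{\Delta^{1/2}+1/\lambda+\eta}{\lambda}+\tau\eta,\qquad\text{so}\qquad\int\chi|F|^2\lesssim\zeta^{1/4}.
\]
Thus the part of $F$ on $\{|F|>2\lambda\}$ is small. On the other rows, $\tau|F|\leqslant4\zeta^{1/4}$, and we use \eqref{eq:lin}. It follows that $\|\re(\bar XF)\|$ is small.

Apply Theorem \ref{thm:mult} under (C2), with this small quantity as the error level. In the real case, it gives both $M\approx0$ and $\|M\|\approx1$. This is a contradiction when $C_1$ is large.

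\emph{Step 2: the complex case.} Put $A=\im M$ and $\alpha_j=\int A|\phi_{t_j}|^2\in\R$. Then $G_j\approx\mathrm i\omega_jA\phi_{t_j}$, so $v_j(t_j)\approx\mathrm i\alpha_j\omega_j$. Also $v\approx v^0=\sum_{j\in J}\beta_jv_j$. Hence the vector with entries $d_j=|\re(\bar\omega_jv(t_j))|$, $j\in[k]$, has small Euclidean norm $\zeta'$.

Since $t^p\geqslant\min\{t,1\}$ for $t\geqslant0$, we have $|y(t_j)|^p\geqslant\beta_j^p(1-\tau d_j/\beta_j)$. The hypothesis $\|y\|_p^p\leqslant\|x\|_p^p$ therefore gives
\[
\tau^p\|v_{S^c}\|_p^p\leqslant\tau\sum_j\beta_j^{p-1}d_j\leqslant\tau\mu\zeta'k^{1-p/2}.
\]
As $\tau\leqslant1$, Lemma \ref{lem:det}(iii) shows that $\|v_{S^c}\|_1/\sqrt k$ is small. The vectors $v_j$, $j\in J$, have disjoint supports, so $\|v^0\|_\infty\lesssim k^{-1/2}$. It follows that $\|v_{S^c}\|_2^2\approx\ip{v_{S^c}}{v^0}\approx0$.

For most $j$, we now have $v_j\approx\mathrm i\alpha_j\omega_je_{t_j}$, and hence $A\phi_{t_j}\approx\alpha_j\phi_{t_j}$. For two such indices $j$ and $l$,
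\[
|\alpha_j-\alpha_l|\,\|\phi_{t_j}\phi_{t_l}\|\leqslant K\|(A-\alpha_j)\phi_{t_j}\|+K\|(A-\alpha_l)\phi_{t_l}\|\approx0 .
\]
By regularity, most $\alpha_j$ are within a small distance of one real number $\alpha$. So $v\approx\mathrm i\alpha x$. Since $\ip vx$ is real, $\alpha\approx0$. This contradicts $\|v\|_2=1$ when $C_1$ is large.
\end{proof}

Call $\Phi$ a \emph{character matrix} if its columns are indexed by an abelian group of order $n$ and its rows are $\F$-valued characters of that group. Such a matrix is $1$-regular. We can now prove the main result.

\begin{Theorem}\label{thm:main}
There are absolute constants $C,c>0$ with the following property. Let $\F=\R$ or $\C$, let $\Phi\in\F^{m\times n}$ be $K$-regular with $m\leqslant n$ and $n\geqslant3$, and let $x$ be the random signal of Definition \ref{def:signal}. Put $Q=(2K\mu\log n)^C$, and suppose that
\[
k\geqslant Q\qquad\text{and}\qquad\delta_s\leqslant1/Q\quad\text{for some integer }s\in[Qk,n].
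\]
Assume one of the following.
\begin{itemize}
\item[(a)] $\Phi$ is $K$-separated. In this case, let $\cO(x)=\{\theta x:\theta\in\T\}$.
\item[(b)] $\Phi$ is a character matrix. In this case, let $\cO(x)$ consist of the vectors $\theta x(\cdot-t)$ and $\theta\bar x(t-\cdot)$, with $\theta\in\T$ and $t$ in the group.
\end{itemize}
Then, with probability at least $1-C\exp(-c\log^2n)$, for every $p\in[0,1]$ and every $y\in\F^n$ with $\|y\|_p^p\leqslant\|x\|_p^p$,
\begin{equation}\label{eq:main}
\min_{x'\in\cO(x)}\|y-x'\|_2\leqslant Q\,\big\||\Phi y|-|\Phi x|\big\| .
\end{equation}
In particular, problem $(P_0)$ and all the problems $(P_p)$, $p\in(0,1]$, have the same solution set $\cO(x)$.
\end{Theorem}

\begin{proof}
The hypotheses give $\Delta\leqslant1/Q$. Apply Theorem \ref{thm:global} with $\varepsilon=L^{-C_2}$, where $C_2$ is chosen below. Let $\eta$ be the error level in that theorem, and suppose first that $\||\Phi y|-|X|\|\leqslant\eta$. Let $F\mapsto DF^\#$ be the resulting $\varepsilon$-symmetry. Call $a$ \emph{good} if $\|D\phi_a^\#-\theta_a\phi_{\pi(a)}\|\leqslant\varepsilon$ for some $\theta_a\in\T$ and some index $\pi(a)$.

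In case (a), for distinct good $a$ and $b$,
\begin{equation}\label{eq:pairs}
\big\|(\phi_a\bar\phi_b)^\#-\theta_a\bar\theta_b\,\phi_{\pi(a)}\bar\phi_{\pi(b)}\big\|\leqslant2K\varepsilon<1/K .
\end{equation}
There are at least three good indices. If $\F=\C$ and $\#$ is conjugation, separation forces $\pi(a)=b$ for every good $b\neq a$, which is impossible. So $\#$ may be taken to be the identity. Separation then gives $\pi(a)\in\{a,b\}$ for every good $b\neq a$, and hence $\pi(a)=a$. By \eqref{eq:pairs} and regularity, $|\theta_a-\theta_b|\leqslant2K^2\varepsilon$. Now \eqref{eq:rows} shows that $\|D-\theta\|\lesssim\varepsilon^{1/2}$ for some $\theta\in\T$.

In case (b), we have $\phi_a\phi_b=\phi_{a+b}$ and $\bar\phi_a=\phi_{-a}$. Each function listed in Remark \ref{rem:list} is therefore the image under $\Phi$ of an element of $\cO(x)$.

In both cases, using $\|X\|_\infty\lesssim1$, we find $x'\in\cO(x)$ with $\|\Phi y-\Phi x'\|\lesssim\varepsilon^{1/2}$. Since $(y-x')/2\in\cK$, Lemma \ref{lem:det}(ii) gives $\|y-x'\|_2\lesssim\varepsilon^{1/2}$. Choose $C_2$ so that this distance is at most $L^{-C_1}$. The operations that define $\cO(x)$ preserve distances, $\|y\|_p^p$ and $|\Phi y|$. We may thus assume that $x'=x$, and Theorem \ref{thm:local} gives \eqref{eq:main}.

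If instead $e:=\||\Phi y|-|X|\|>\eta$, then Lemma \ref{lem:det}(iv) gives $\|y-x\|_2\leqslant3+2e\leqslant5e/\eta$. Taking $C$ large proves \eqref{eq:main} in this case too. Finally, $x$ is feasible, and by \eqref{eq:main} every feasible vector with no larger objective value lies in $\cO(x)$. All elements of $\cO(x)$ are feasible and have the same objective value.
\end{proof}

\begin{Remark}
Suppose that the observed data $h\in\R^m$ satisfy $\|h-|\Phi x|\|\leqslant\eta$, for any $\eta\geqslant0$. By \eqref{eq:main}, every minimizer of $\|y\|_p^p$ subject to $\||\Phi y|-h\|\leqslant\eta$ is within $2Q\eta$ of $\cO(x)$. The noise may depend on $x$ and $\Phi$.
\end{Remark}

\begin{Remark}\label{rem:pstar}
For real matrices of full row rank, the constant of \cite{YHW} is the smaller of $1$ and $\ln(1+1/k)/\ln(r_0/r_m)$. Here $r_0$ and $r_m$ bound the nonzero moduli of all optimal solutions of $(P_p)$ from above and below. In the setting of Theorem \ref{thm:main}, this constant is at most $1/(k\ln2)$ whenever $\max_j\beta_j\geqslant2\min_j\beta_j$, whereas the equivalence holds for all $p\leqslant1$.
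\end{Remark}

\section{Examples}

We verify the hypotheses of Theorem \ref{thm:main} for three families. In each example, $C'$ is a sufficiently large absolute constant, $k\geqslant L^{C'}$, $m\leqslant n$, and the random signal is independent of the matrix.

\begin{Example}[Subsampled random convolution]
Let $\F=\R$. Let $(\epsilon_t)_{t\in\mathbb Z_n}$ be independent random signs, and put $\phi_a(i)=\epsilon_{i-a}$, where $i$ runs over any fixed set of $m$ residues. This matrix is $1$-regular. By \cite[Theorem 1.1]{KMR}, $\delta_s\leqslant\delta$ with high probability if $m\geqslant C\delta^{-2}s\log^2s\log^2n$.

For separation, note that
\[
\|\phi_a\phi_b\pm\phi_c\phi_d\|^2=2\pm2\int\phi_a\phi_b\phi_c\phi_d .
\]
If $a\neq b$ and $\{c,d\}\neq\{a,b\}$, the integral has mean zero. It depends on at most $4m$ signs, and changing one of them changes it by at most $8/m$. By Azuma's inequality, all these integrals have modulus at most $1/2$, except with probability $2n^4e^{-cm}$. So $\Phi$ is $1$-separated. Hence $m\geqslant kL^{C'}$ moduli of a single convolution determine $x$ up to sign through any of the problems $(P_p)$, with high probability. This matrix has dependent rows and does not have the Strong RIP.
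\end{Example}

\begin{Example}[An explicit complex matrix]
Let $\F=\C$, let $q$ be an odd prime, and let $2\leqslant\ell\leqslant\sqrt q/4$. Index the columns by the field with $n=q^\ell$ elements, viewed as a vector space over $\mathbb Z_q$. Let $f_a$ be the polynomial over $\mathbb Z_q$ without constant term whose coefficients of $t,t^2,\ldots,t^{2\ell}$ are the coordinates of $(a,a^2)$. Put
\[
\phi_a(t)=\exp(2\pi\mathrm if_a(t)/q),\qquad t\in\mathbb Z_q,
\]
so that $m=q$. Weil's bound \cite[Theorem 5.38]{LN} gives $|\int\exp(2\pi\mathrm if/q)|\leqslant2\ell/\sqrt q$ for every nonconstant $f$ of degree at most $2\ell$. Hence $\delta_s\leqslant2\ell s/\sqrt q$.

If $a\neq b$ and $f_a-f_b=f_c-f_d$, then $a-b=c-d$ and $a^2-b^2=c^2-d^2$. This forces $(c,d)=(a,b)$. Weil's bound therefore shows that $\Phi$ is $1$-separated. Theorem \ref{thm:main}(a) applies to this deterministic matrix when $m\geqslant k^2L^{C'}$.
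\end{Example}

\begin{Example}[Random rows of a bounded unitary matrix]
Let $U\in\F^{n\times n}$ be $K$-regular with $U^*U=nI$. Let $\Phi$ consist of $m\geqslant kL^{C'}$ independent, uniformly chosen rows of $U$. The required RIP holds with high probability, since $\delta_s\leqslant\delta$ once $m\geqslant CK^2\delta^{-2}s\log^4n$; see \cite{RV} and \cite[Theorem 12.31]{FR}. By Hoeffding's inequality, with high probability the average of each product of four columns or their conjugates changes by at most $1/(8K^2)$ under the sampling. Thus $\Phi$ is $2K$-regular, and it is $2K$-separated if $U$ is $K$-separated. In that case, Theorem \ref{thm:main}(a) applies.

The discrete Fourier matrix and the real Walsh--Hadamard matrix are not separated. Translations of $x$ then give further solutions, so the separation hypothesis cannot be dropped from case (a). Case (b) shows that, with high probability, translations, conjugate reflections and global phases give all the optimal solutions for these matrices.
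\end{Example}

\section{Conclusions}

We have studied problems $(P_0)$ and $(P_p)$ for a fixed regular matrix with the ordinary RIP, and for a signal with random positions and signs and comparable nonzero moduli. At the cost of polylogarithmic factors in the order and the constant of the RIP, every ambiguity of the $\ell_p$-minimization comes from an approximate symmetry of the matrix. When the products of pairs of columns are separated, the relaxation is exact and stable for every $p\in(0,1]$, over $\R$ and over $\C$.

The results concern typical signals of at least polylogarithmic sparsity, and the power of the logarithm has not been optimized. They describe global minimizers and do not provide an efficient algorithm. It remains open whether an RIP of order $O(k)$ with a fixed constant suffices, and whether the assumption on the moduli can be weakened.

\begin{thebibliography}{99}
\small
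\bibitem{BE} T. Bendory and D. Edidin, Toward a mathematical theory of the crystallographic phase retrieval problem, arXiv:2002.10081.
\bibitem{CT} E. J. Cand\`es and T. Tao, Decoding by linear programming, IEEE Trans. Inform. Theory 51 (2005), 4203--4215.
\bibitem{CPT} M. Christ, B. Pineau and M. A. Taylor, Examples of H\"older-stable phase retrieval, arXiv:2205.00187.
\bibitem{EM} Y. C. Eldar and S. Mendelson, Phase retrieval: stability and recovery guarantees, Appl. Comput. Harmon. Anal. 36 (2014), 473--494.
\bibitem{FL} S. Foucart and M.-J. Lai, Sparsest solutions of underdetermined linear systems via $\ell_q$-minimization for $0<q\leqslant1$, Appl. Comput. Harmon. Anal. 26 (2009), 395--407.
\bibitem{FR} S. Foucart and H. Rauhut, A Mathematical Introduction to Compressive Sensing, Birkh\"auser, 2013.
\bibitem{GWX} B. Gao, Y. Wang and Z. Xu, Stable signal recovery from phaseless measurements, J. Fourier Anal. Appl. 22 (2016), 787--808.
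\bibitem{GR} S. Ghosh and P. Rigollet, Sparse multi-reference alignment: phase retrieval, uniform uncertainty principles and the beltway problem, arXiv:2106.12996.
\bibitem{Gowers} W. T. Gowers, Decompositions, approximate structure, transference, and the Hahn--Banach theorem, Bull. London Math. Soc. 42 (2010), 573--606.
\bibitem{IVW} M. Iwen, A. Viswanathan and Y. Wang, Robust sparse phase retrieval made easy, arXiv:1410.5295.
\bibitem{JOH} K. Jaganathan, S. Oymak and B. Hassibi, Sparse phase retrieval: uniqueness guarantees and recovery algorithms, arXiv:1311.2745.
\bibitem{KL} F. Krahmer and Y.-K. Liu, Phase retrieval without small-ball probability assumptions, IEEE Trans. Inform. Theory 64 (2018), 485--500.
\bibitem{KMR} F. Krahmer, S. Mendelson and H. Rauhut, Suprema of chaos processes and the restricted isometry property, Comm. Pure Appl. Math. 67 (2014), 1877--1904.
\bibitem{LT} M. Ledoux and M. Talagrand, Probability in Banach Spaces, Springer, 1991.
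\bibitem{LN} R. Lidl and H. Niederreiter, Finite Fields, 2nd ed., Cambridge University Press, 1997.
\bibitem{MRB} M. L. Moravec, J. K. Romberg and R. G. Baraniuk, Compressive phase retrieval, Wavelets XII, Proc. SPIE 6701, 2007.
\bibitem{OYDS} H. Ohlsson, A. Y. Yang, R. Dong and S. S. Sastry, Compressive phase retrieval from squared output measurements via semidefinite programming, arXiv:1111.6323.
\bibitem{PYL} J. Peng, S. Yue and H. Li, NP/CLP equivalence: a phenomenon hidden among sparsity models for information processing, arXiv:1501.02018.
\bibitem{RV} M. Rudelson and R. Vershynin, On sparse reconstruction from Fourier and Gaussian measurements, Comm. Pure Appl. Math. 61 (2008), 1025--1045.
\bibitem{Tal} M. Talagrand, Concentration of measure and isoperimetric inequalities in product spaces, Publ. Math. IH\'ES 81 (1995), 73--205.
\bibitem{Tropp} J. A. Tropp, On the conditioning of random subdictionaries, Appl. Comput. Harmon. Anal. 25 (2008), 1--24.
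\bibitem{VX} V. Voroninski and Z. Xu, A strong restricted isometry property, with an application to phaseless compressed sensing, Appl. Comput. Harmon. Anal. 40 (2016), 386--395.
\bibitem{XX} Y. Xia and Z. Xu, The recovery of complex sparse signals from few phaseless measurements, arXiv:1911.11301.
\bibitem{YHW} G. You, Z.-H. Huang and Y. Wang, A theoretical perspective of solving phaseless compressed sensing via its nonconvex relaxation, arXiv:1702.00110.
\bibitem{ZZ} R. Zhang and H. Zhang, Stability of sparse crystallographic phase retrieval, arXiv:2611.40405.
\end{thebibliography}

\end{document}
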